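# Recursion in Sigmoidal Networks That Tolerate Shared Noise: Exact Power and Optimal Margins

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study simple recurrent networks that read one letter per step and answer by the sign of an affine output. We require them to stay correct when the activation function shared by all units is perturbed slightly and smoothly, possibly differently at each step. For tanh networks of any size with real weights, tolerating such a perturbation at a single step already forces small outputs. On some word of length at most $n$, the unperturbed output has modulus at most $2^{-cn}$ for centre embedding with agreement, and at most $2^{-2^{cn}}$ for a second real-time deterministic context-free language. Both rates are attained, up to the constant. For rational weights and any smooth non-polynomial activation, the languages recognized under shared noise are exactly those of polynomial machines with rational coefficients, and a doubly exponentially small margin always suffices.

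## 1. Introduction

A speaker with finite resources handles sentences of unbounded depth. A model of this ability must store the pending constituents and retrieve them reliably. Sakurai and Shinozawa (2008) asked whether a simple recurrent network (SRN) with true sigmoidal units can do so. They postulated a margin between the regions that represent different counter values, and built a recognizer for $\{a^nb^n\}$. They also observed that their device was fragile, that it counted up and down only once, and that human grammar calls for a stack.

Two questions arise from their work. How large a margin can a sigmoidal network keep when it uses a stack? Which languages can it recognize at all, if it must not depend on the exact shape of its nonlinearity?

This paper has two parts, one for each question. Both concern networks that tolerate small smooth perturbations of their common activation function. Section 3 proves that such tanh networks cannot keep a stack with a uniform margin, and that some pushdown languages force a doubly exponentially small margin. Section 4 determines exactly which languages such networks recognize with rational weights, and shows that the doubly exponential bound is sharp.

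## 2. Linguistic productivity and stability

We use two centre-embedded languages. Think of $a_0,a_1$ as nouns and $b_0,b_1$ as verbs, and consider the words

$$a_{x_n}\cdots a_{x_1}\,b_{\xi_1}\cdots b_{\xi_k},\qquad 0\le k\le n .$$

The language $L_{\rm agr}$ consists of those with $\xi_j=x_j$ for all $j\le k$. These are the admissible beginnings of sentences in which each verb agrees with its noun. The language $L_{\rm par}$ consists of those for which $\sum_{j\le k}x_j\xi_j$ is odd. Each language is accepted by a deterministic pushdown automaton that makes one move per letter.

Noise of fixed size that acts independently on each unit reduces a bounded network to a finite automaton (Casey, 1996; Maass & Orponen, 1998). We consider noise that is *shared*: at each step, all units use the same slightly wrong activation function. For tanh, this includes common fluctuations of gain, threshold and offset. We call a network *stable* if it tolerates all sufficiently small noise of this kind (Definition 1).

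Let $m(n)$ be the least modulus of the unperturbed output on words of length at most $n$. We prove the following.

1. The best margin of a stable tanh SRN is $2^{-\Theta(n)}$ for $L_{\rm agr}$ and $2^{-2^{\Theta(n)}}$ for $L_{\rm par}$. No larger margin is possible with any number of units and any real weights.
2. If a stable SRN with a bounded activation has a uniform margin, then the residuals of its language have countable closure.
3. For every smooth non-polynomial activation, stable SRNs with rational weights recognize exactly the languages of polynomial machines with rational coefficients.

## 3. Recursion

In this section we derive necessary conditions for a stable SRN to recognize a recursive language. We then build a recognizer that meets the bound for $L_{\rm agr}$.

### 3.1 Background

Siegelmann and Sontag (1995) implemented stacks in real time with saturated-linear units. Their construction recognizes $L_{\rm par}$ with a constant margin, but it relies on exactly linear and exactly flat pieces. Kilian and Siegelmann (1996) obtained universality for the standard sigmoid, with exponential slowdown. Rodriguez et al. (1999) analysed trained sigmoidal counters. Korsky and Berwick (2019) stored a stack at an exponentially shrinking scale in a gated network, allowing infinite weights and a nonlinear output. We borrow that scaling idea in Section 3.5.

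Known limitations of SRNs assume independent noise, finite precision (Weiss et al., 2018) or saturation (Merrill, 2019). Recent work also classifies recurrent networks by the precision allowed to them (Merrill et al., 2026). Here we allow exact real arithmetic and ask how small the outputs are forced to be. Counting configurations only shows that the states must carry $\Omega(n)$ digits. We show that for $L_{\rm par}$ the sign of the output can lie $2^{\Omega(n)}$ binary places deep.

### 3.2 Preliminaries

Throughout, $\|\cdot\|$ is the maximum norm or its operator norm, logarithms have base 2, and *smooth* means $C^\infty$. For a language $L\subseteq\Sigma^*$, put $\chi(w)=1$ if $w\in L$ and $\chi(w)=-1$ otherwise.

An SRN (Elman, 1990) with $N$ hidden units and smooth activation $\sigma$ is given by an initial state $s_0\in\mathbb R^N$, an affine output $h$, and the recurrence

$$s_t=\sigma\big(Ws_{t-1}+b(w_t)\big).\tag{1}$$

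The vector $b(a)$ combines the bias with the input weights of the letter $a$. Let $H_v(s)$ be the output after reading $v$ from the state $s$. The SRN *recognizes* $L$ if $\chi(w)H_w(s_0)>0$ for all $w$. Its *margin* is $m(n)=\min_{|w|\le n}|H_w(s_0)|$. It is *rational* if $W$, the $b(a)$, $s_0$ and $h$ are rational.

**Definition 1.** Let $U_r$ be the set of smooth $\tau$ with $|\tau^{(j)}(y)-\sigma^{(j)}(y)|\le 1/r$ for $0\le j\le r$ and $|y|\le r$. An *$r$-perturbed run* uses some $\tau_t\in U_r$ in place of $\sigma$ at step $t$ of (1). A recognizer is *stable* if, for some integer $r\ge1$, every $r$-perturbed run gives an output of the correct strict sign.

We also use two weaker properties. A recognizer is *stable against transient noise* if this holds for the runs with $\tau_t=\sigma$ at all steps but one. It is *stable against static noise* if this holds for the runs in which all $\tau_t$ are equal.

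We need one result from communication complexity.

**Theorem 2 (Forster, 2002).** Let $S$ be a $p\times q$ matrix with entries $\pm1$ and spectral norm $\|S\|_2$. Every real matrix whose entries have the same strict signs as those of $S$ has rank at least $\sqrt{pq}/\|S\|_2$.

### 3.3 Symbols and terminology

A *piecewise-linear (PL)* function is built from coordinates and rational constants by sums, rational multiples and maxima. It is *homogeneous* if no constants are used.

We code stacks in the manner of Siegelmann and Sontag. For stack letters $1,\dots,g$, put $\beta=4g+4$. The empty stack has code 0, and pushing $j$ changes the code $z$ to $(4j+z)/\beta$. All codes lie in $[0,1)$. A number *represents* a stack of height $l$ *with error $\delta$* if it is within $\delta\beta^{-l}$ of the code. The push map and the pop map $z\mapsto\beta z-4j$ preserve $\delta$. Adding $e$ to the number raises $\delta$ by at most $|e|\beta^l$.

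A *move* on a tuple of stacks inspects their top letters, and whether they are empty. It then replaces each stack by the empty stack, or by one of the stacks, unchanged, pushed or popped.

**Lemma 3.** On representations with error $\delta\le1/\beta$, every condition on the top letters has an exact PL indicator. Every move is performed by a PL map that does not increase $\delta$.

*Proof.* If the top letter is $j$, with $j=0$ for the empty stack, then $\beta z\in[4j-1,4j+2]$. These intervals are disjoint, which gives the indicators. All representations lie in $[-1,2]$. The new value is therefore the sum, over all cases, of $\max(-2I,\min(2I,z'))$, where $I$ is the indicator of the case and $z'$ is its affine update. ∎

Products are obtained from finite differences, a standard device (e.g., Lin et al., 2017). We need a version with a *relative* error bound.

**Lemma 4.** Let $\sigma$ be smooth and not a polynomial, and let $\nu\ge1$. There are rationals $\alpha,\alpha'$ and constants $r,\kappa,A>0$ with the following property. For each $\tau\in U_r$ there is $\psi_\tau\in[\kappa,3\kappa]$ such that, whenever $\|z\|\le1/\nu$,

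$$\sum_{I\subseteq\{1,\dots,\nu\}}(-1)^{\nu-|I|}\Big[\tau\big(\alpha+\textstyle\sum_{j\in I}z_j\big)-\tau\big(\alpha'+\sum_{j\in I}z_j\big)\Big]=z_1\cdots z_\nu\,(\psi_\tau+e),\qquad |e|\le A\|z\|.\tag{2}$$

*Proof.* Since $\sigma^{(\nu)}$ is not constant, there are rationals with $\sigma^{(\nu)}(\alpha)-\sigma^{(\nu)}(\alpha')=2\kappa>0$. The left side of (2) is $z_1\cdots z_\nu$ times the average, over $t\in[0,1]^\nu$, of $\tau^{(\nu)}(\alpha+t\cdot z)-\tau^{(\nu)}(\alpha'+t\cdot z)$. Take $r\ge\max(\nu+1,|\alpha|+1,|\alpha'|+1,2/\kappa)$ and $\psi_\tau=\tau^{(\nu)}(\alpha)-\tau^{(\nu)}(\alpha')$. The uniform bound on $\tau^{(\nu+1)}$ gives $A$. ∎

A *block for the letter $a$* consists of $2^{\nu+1}$ hidden units, one for each term of (2). The $z_j$ are linear forms in the previous state. The input weights supply $\alpha$ when the current letter is $a$, and replace it by $\alpha'$ otherwise. On all other letters, the signed sum of the block is thus exactly zero.

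A *register* is a rational gain $\gamma>0$ times a rational combination of the signed sums of its own blocks. It is a linear form in the hidden state, so it can feed the blocks at the next step. Different registers use different units. Hence a rational $s_0$ can give them any rational initial values.

### 3.4 Necessary condition

For a nonempty word $p$, let $y(p)$ be the argument of $\sigma$ in (1) at the last step of $p$. Shared noise can move two units independently if their arguments are far apart. It can barely change the difference between two units whose arguments nearly coincide. Both theorems below rest on this fact.

The *residual* of $L$ by $p$ is $p^{-1}L=\{v: pv\in L\}$. We regard it as a point of the compact product space $\{0,1\}^{\Sigma^*}$.

**Theorem 5.** Let $\sigma$ be smooth and bounded. Suppose that an SRN with real weights recognizes $L$, is stable against transient noise, and has $\inf_n m(n)>0$. Then the set of residuals of $L$ has countable closure.

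*Proof.* Let $Y$ be the closure of the set of all $y(p)$. It is compact. The numbers $|H_v(\sigma(y))|$, for $y\in Y$, are bounded away from zero. So $R(y)=\{v:H_v(\sigma(y))>0\}$ is continuous on $Y$. Since $R(y(p))=p^{-1}L$, it suffices to show that $R(Y)$ is countable.

Let $\varphi$ be smooth with $C^r$ norm at most $1/r$. Stability gives

$$H_v(\sigma(y))\cdot H_v\big((\sigma+\varphi)(y)\big)\ge0\tag{3}$$

for $y=y(p)$. By continuity, (3) holds for all $y\in Y$.

Divide $Y$ into finitely many strata, according to which coordinates are equal. Suppose that $y'$ lies in the stratum of $y$ and is close enough to $y$. Small bumps at the distinct coordinate values of $y$ then give such a $\varphi$ with $(\sigma+\varphi)(y)=\sigma(y')$. By (3), $R(y')=R(y)$. Thus $R$ is locally constant on each stratum, and so takes countably many values. ∎

The condition is satisfied by $\{a^nb^n\}$. It fails for $L_{\rm agr}$ and for the prefixes of the Dyck language with two kinds of bracket, because every infinite stack gives a different limit of residuals.

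For the quantitative result, fix a tanh SRN and an integer $r$. Choose an integer $\lambda\ge1$ with $2^\lambda\ge2\|W\|$. Let $B$ bound $|h|$ on the closed unit polydisc of $\mathbb C^N$.

**Lemma 6.** Let $|v|=k\ge1$, $\theta\in\mathbb R^N$ and $M\ge1$. There is a real polynomial $Q$ of degree less than $M$ such that

$$|H_v(\theta+\delta)-Q(\delta)|\le2B\,2^{-Mk}\quad\text{whenever }\|\delta\|\le2^{-(\lambda+1)k}.$$

*Proof.* On the strip $|\operatorname{Im}z|\le\pi/4$ we have $|\tanh z|\le1$ and $|\tanh' z|\le2$. Suppose that a complex state is within $2^{-\lambda j}$ of a real one, where $j\ge1$. Its next arguments are then within $\frac12 2^{-\lambda(j-1)}$ of the corresponding real ones, so they lie in the strip. The two next states are within $2^{-\lambda(j-1)}$ of each other.

It follows that $H_v$ is holomorphic and bounded by $B$ on the polydisc of radius $2^{-\lambda k}$ about $\theta$. Apply Cauchy's estimate to $z\mapsto H_v(\theta+z\delta)$ on $|z|\le2^k$. The homogeneous Taylor term of degree $j$ is at most $B2^{-jk}$. Let $Q$ be the sum of the terms with $j<M$. ∎

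The next lemma finds exponentially many prefixes whose states differ visibly only in directions that the noise controls.

**Lemma 7.** There is $c>0$ such that, for all large $n$, there exist an integer $k\in[cn,n]$ and a set $X\subseteq\{0,1\}^k$ with $|X|\ge2^{k/2}$ as follows. Each $x\in X$ has a prefix $p_x\in\{a_0,a_1\}^n$ ending in $a_{x_k}\cdots a_{x_1}$, and vectors $\theta_x,\delta_x\in\mathbb R^N$, such that:

1. the state after $p_x$ is $\theta_x+\delta_x$, and $\|\delta_x\|\le2^{-(\lambda+1)k}$;
2. for all $x,x'\in X$, the state $\theta_{x'}+\delta_x$ is reached by an $r$-perturbed run on $p_x$ in which only the last step is perturbed.

*Proof.* Put $\varepsilon=1/(4rN)$, and fix an integer $A>(\lambda+1)/\varepsilon$. For $0\le j\le N^2$, let $k_j=A^j\lfloor n/A^{N^2}\rfloor$. The $N^2+1$ intervals

$$\big(2^{-(\lambda+1)k_j},\ 2^{-\varepsilon k_j}\big]$$

are disjoint. For each prefix $p$, one of them contains none of the distances between coordinates of $y(p)$. Hence the interval of some $k=k_j$ is avoided by at least $2^n/(N^2+1)$ of the prefixes in $\{a_0,a_1\}^n$. Keep these prefixes, and write the interval as $(\zeta,\ell]$. For large $n$ we have $\zeta\le\ell/4$.

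For a retained prefix with $y=y(p)$, the relation $|y_i-y_j|\le\zeta$ is an equivalence relation on the units. Call its classes *clusters*, and let $y_C$ be the first coordinate of $y$ in the cluster $C$. Distinct values $y_C$ are more than $\ell$ apart. Define $\theta_i=\tanh y_C$ for $i\in C$, and put $\delta=\tanh(y)-\theta$. Then $\|\delta\|\le\zeta$.

Fix a smooth $\omega$ that equals 1 on $[-\frac14,\frac14]$ and is supported in $(-\frac12,\frac12)$. Put $\mu=\ell^r/(r\|\omega\|_{C^r})$. If $|e_C|\le\mu$ for all $C$, then

$$\tau(z)=\tanh z+\sum_C e_C\,\omega\big((z-y_C)/\ell\big)$$

belongs to $U_r$, because the bumps have disjoint supports. Using $\tau$ at the last step adds exactly $e_C$ to every unit of $C$.

Now classify the retained prefixes by their partition into clusters, and by the cube of a grid of side $\mu$ that contains $\theta$. There are at most $N^N(3/\mu)^N=O(2^{k/4})$ classes. Some class therefore has $\Omega(2^{n-k/4})$ members, and these have $\Omega(2^{3k/4})$ different endings of length $k$. Choose one member for each ending. For two chosen prefixes, $\theta_{x'}-\theta_x$ is constant on each cluster and has norm at most $\mu$. This proves property 2. ∎

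**Theorem 8.** Consider a tanh SRN, of any size and with real weights, that is stable against transient noise. There is $c>0$ such that, for all large $n$:

(a) if it recognizes $L_{\rm agr}$, then $m(n)\le2^{-cn}$;

(b) if it recognizes $L_{\rm par}$, then $m(n)\le2^{-2^{cn}}$.

*Proof.* Since $m$ is nonincreasing, it suffices to bound $m(2n)$. Apply Lemma 7, and write $v_\xi=b_{\xi_1}\cdots b_{\xi_k}$ for $\xi\in\{0,1\}^k$. By property 2 and stability,

$$\chi(p_xv_\xi)\,H_{v_\xi}(\theta_{x'}+\delta_x)>0\qquad(x,x'\in X).\tag{4}$$

When $x=x'$ the run is unperturbed, so the left side is at least $m(2n)$.

(a) Take distinct $x,x'\in X$, and let $\xi=x'$. Then $H_{v_\xi}(\theta_{x'}+\delta_{x'})\ge m(2n)$, while $H_{v_\xi}(\theta_{x'}+\delta_x)<0$. By Lemma 6 with $M=1$, these two values differ by at most $4B2^{-k}$.

(b) Put $M=\lceil2^{k/(4N)}\rceil-1$. The polynomials of degree less than $M$ in $N$ variables form a space $\mathcal P$ of dimension at most $M^N<2^{k/4}$.

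The matrix $\chi(p_xv_\xi)=-(-1)^{x\cdot\xi}$ has $|X|$ orthogonal rows of length $2^k$. Its spectral norm is thus $2^{k/2}$. By Theorem 2, every real matrix with these signs has rank at least $\sqrt{|X|}\ge2^{k/4}$. A matrix of the form $Q_\xi(\delta_x)$, with all $Q_\xi\in\mathcal P$, has smaller rank. So there is a column $\xi$ for which no $Q\in\mathcal P$ satisfies $\chi(p_xv_\xi)Q(\delta_x)>0$ for every $x\in X$.

By the separating hyperplane theorem, zero then lies in the convex hull of the linear functionals $Q\mapsto\chi(p_xv_\xi)Q(\delta_x)$. That is, there are weights $\pi_x\ge0$ with sum 1 such that

$$\sum_{x\in X}\pi_x\,\chi(p_xv_\xi)\,Q(\delta_x)=0\qquad\text{for all }Q\in\mathcal P.\tag{5}$$

This identity does not involve the vectors $\theta_x$, so we may choose the base point afterwards. Take $x'$ with $\pi_{x'}\ge2^{-k}$, and apply Lemma 6 at $\theta_{x'}$. Together with (5), it gives

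$$\sum_{x\in X}\pi_x\,\chi(p_xv_\xi)\,H_{v_\xi}(\theta_{x'}+\delta_x)\le2B\,2^{-Mk}.$$

By (4), every term is nonnegative, and the term $x=x'$ is at least $2^{-k}m(2n)$. Hence $m(2n)\le2B\,2^{-(M-1)k}$. Since $k=\Omega(n)$ and $M=2^{\Omega(k)}$, the claim follows. ∎

### 3.5 An example of a recognizer

**Proposition 9.** For every smooth non-polynomial $\sigma$, some stable rational SRN recognizes $L_{\rm agr}$ with $m(n)\ge2^{-O(n)}$.

*Proof.* We use the stack code with $\beta=12$. Consider the following linear maps $A_a$ on vectors $(T,U^\circ,V^\circ,U,V)$. All of them fix $T$.

- On $a_i$, both $(U^\circ,V^\circ)$ and $(U,V)$ become $\big(U^\circ,\ (4(i+1)U^\circ+V^\circ)/12\big)$.
- On $b_i$, the pair $(U^\circ,V^\circ)$ becomes $(0,0)$, and $(U,V)$ becomes $(U,\ 12V-4(i+1)U)$.

Their norms are at most 20. Let $Q=(2U-V)(U+V)-T^2$. Realize the maps $A_a$ on a vector $Z$ of five registers, using blocks with $\nu=1$. Realize $Q(A_aZ)$ in a sixth register, using blocks with $\nu=2$, and take this register as the output. Start from $Z_0=\gamma(1,1,0,1,0)$ with output $\gamma$.

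In a perturbed run, let $\psi_t$ and $\psi'_t$ be the factors given by Lemma 4 for $\nu=1$ and $\nu=2$. Put $\rho_t=\gamma\prod_{j\le t}(\gamma\psi_j)$ and $z_t=Z_t/\rho_t$. Then

$$z_t=A_{w_t}z_{t-1}+O(\rho_{t-1}\|z_{t-1}\|^2),$$

and the output at step $t$ is

$$\gamma\psi'_t\,\rho_{t-1}^2\big[Q(A_{w_t}z_{t-1})+O(\rho_{t-1}\|z_{t-1}\|^3)\big].$$

Let $\eta>0$ be small. For sufficiently small $\gamma$, induction shows that $\|z_t\|\le21^t$ and that both error terms are at most $\eta\,100^{-t}$. In these scaled coordinates $T=1+O(\eta)$. There are three cases.

If a noun has followed a verb, then $U=V=0$ exactly from that step on, by (2). So $Q<-1/2$.

Otherwise $U=1+O(\eta)$. As long as all verbs have agreed, $V/U$ represents the stack of pending nouns with error $O(\eta\sum_t12^t100^{-t})=O(\eta)$. So $Q>1/2$.

The first verb that disagrees, or that meets an empty stack, sends $V/U$ to a value above 3 or below $-2$. Further verbs keep it there. So $Q<-1/2$.

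The output thus has the correct sign. Its modulus is at least $2^{-O(t)}$, because $\rho_t\ge\gamma(\gamma\kappa)^t$. ∎

### 3.6 Discussion of recursiveness

Theorem 5 gives a precise form to the difference between a counter and a stack. A counter has countably many limiting contents, whereas a stack has a Cantor set of them. Under shared noise, a uniform margin leaves room only for countably many.

Theorem 8 shows that storing a stack and computing with its contents have different costs. The stored letters must lie in tiny differences between units. At that scale a tanh network acts as a polynomial of low degree, unless its output is examined to an enormous depth. Agreement can be checked by a quadratic, while $L_{\rm par}$ requires exponential degree. The theorem also applies to the logistic function, which differs from tanh by affine changes of variable.

## 4. Expressive power

We now characterize the languages of stable rational SRNs. The characterization also supplies the recognizer for $L_{\rm par}$ that matches Theorem 8(b).

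**Definition 10.** A *polynomial machine* has an initial point in $\mathbb Q^d$, a polynomial map $F_a$ for each letter, and a polynomial output $h$, all with rational coefficients. It applies one map per letter, and accepts if the final output is positive. A *PL machine* is defined in the same way with PL functions.

Both are dynamical recognizers in the sense of Moore (1998). PL machines include all ReLU and saturated-linear recurrent networks with rational parameters.

### 4.1 Network architecture

The network will compute in the logarithms of its registers. Call a function *soft* if it has the form

$$\log P(2^{x_1},\dots,2^{x_d})-\log P'(2^{x_1},\dots,2^{x_d}),$$

where $P$ and $P'$ are nonzero polynomials with nonnegative integer coefficients. Soft functions include the coordinates and the logarithms of positive rationals. They are closed under composition, sum, difference and the operation $x\oplus y=\log(2^x+2^y)$. Each is globally Lipschitz, since the partial derivatives of $\log P(2^x)$ lie in $[0,\deg P]$.

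**Definition 11.** A language is *tolerant* if there are soft maps $G_a:\mathbb R^d\to\mathbb R^d$, a point $x_0$ with all $2^{x_{0,i}}$ rational, and an integer $K\ge2$ with the following property. For every word $w$ of length $n$, and every sequence satisfying

$$\|x_t-G_{w_t}(x_{t-1})\|\le2^{-K^t}\qquad(1\le t\le n),\tag{6}$$

the first coordinate satisfies $\chi(w)\,x_{n,1}\ge2^{-K^{n+1}}$.

**Lemma 12.** Let $\sigma$ be smooth and not a polynomial. Every tolerant language is recognized by a stable rational SRN with $m(n)\ge2^{-2^{O(n)}}$. The norm $\|W\|$ can be made arbitrarily small.

*Proof.* Write $2^{x_i}=Z_i/Z_0$. After taking common denominators and homogenizing,

$$2^{G_{a,i}(x)}=P_{a,i}(Z)/P_{a,0}(Z).$$

Here the $P_{a,i}$ are nonzero homogeneous polynomials with nonnegative integer coefficients. Multiplying by powers of $Z_0$, we give them all the same degree $\nu\ge K$.

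Give the register $Z_i$ a block for each letter $a$ and each monomial of $P_{a,i}$, weighted by the coefficient of that monomial. The output is $Z_1-Z_0$. The entries of $W$ are proportional to the gain $\gamma$, which we fix as small as we wish.

When $Z$ is positive, all monomials are positive, so the relative errors in (2) remain relative errors in the sum. Hence there is $A\ge1$ such that, if $Z>0$ and $A\|Z\|\le1$, a perturbed step on $a$ gives

$$Z_i'=\gamma\psi_\tau P_{a,i}(Z)\,2^{\vartheta_i},\qquad|\vartheta_i|\le A\|Z\|/2,\qquad(\min_jZ_j)^\nu/A\le Z_i'\le A\|Z\|^\nu .$$

Start from a positive rational multiple of $(1,2^{x_0})$ with $A\|Z\|\le2^{-K}$. Since $A\|Z'\|\le(A\|Z\|)^\nu$, we have $A\|Z\|\le2^{-K^t}$ just before step $t$.

The common factor $\gamma\psi_\tau$ cancels from the ratios $Z_i/Z_0$. So their logarithms satisfy (6), and the output has the correct sign. Finally, $\min_jZ_j\ge2^{-2^{O(n)}}$ after $n$ steps, and $|Z_1-Z_0|\ge(\min_jZ_j)\,|x_{n,1}|\ln2$. ∎

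### 4.2 Target languages and finite horizons

The next lemma is the familiar passage between maxima and sums of exponentials, known as Maslov dequantization (see Viro, 2000).

**Lemma 13.** For finitely many homogeneous PL functions $\varphi$, there are an integer $D\ge1$, a constant $E\ge1$ and soft functions $\hat\varphi$ with $|\hat\varphi-D\varphi|\le E$ everywhere. The integer $D$ may be replaced by any positive multiple, with a new $E$.

*Proof.* Use induction on the expressions. Integer multiples of soft functions are soft, so denominators can be cleared and a common $D$ chosen. Replace each maximum by $\oplus$, using $|x\oplus y-\max(x,y)|\le1$. ∎

Call $L$ *approximable* if there are soft maps $G_a$ on $\mathbb R^d$, a soft map $\iota:\mathbb R\to\mathbb R^d$ and an integer $C\ge2$ such that

$$\chi(w)\,G_w(\iota(q))_1\ge2^{-C^{n+1}}\qquad\text{whenever }|w|=n\text{ and }q\ge C^{n+1}.\tag{7}$$

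Here $G_w$ applies the maps of the letters of $w$ in order. The parameter $q$ sets the length up to which the computation is reliable.

**Lemma 14.** The language of a polynomial machine or of a PL machine is approximable.

*Proof.* Consider first a polynomial machine. Carry a common positive denominator as an extra coordinate, and clear the denominators of the coefficients. This gives an integer machine with an integer output $H$ of the same sign as $h$. Add a coordinate that holds $2H-1$. It is nonzero and has sign $\chi(w)$.

Write every coordinate as a difference of two positive integers. To update the two parts, expand the polynomials, separate the positive and negative terms, and add 1 to both parts. After $n$ letters, all parts are at most $2^{C^{n+1}}$ for a suitable $C$. Their logarithms evolve by soft maps.

As the first coordinate, take the difference of the logarithms of the two parts of $2H-1$. Its modulus is at least $\log(1+2^{-C^{n+1}})\ge2^{-C^{n+1}}$. So (7) holds with a constant map $\iota$.

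Now consider a PL machine. There is an integer $e\ge2$ such that the output after $n$ letters lies in $e^{-n-1}\mathbb Z$. Add a coordinate that holds $e^{-n-1}/2$. Add a first coordinate that holds the output minus this number. Add a constant coordinate 1, to make all maps homogeneous. The resulting state $x(w)$ satisfies $\chi(w)x(w)_1\ge e^{-n-1}/2$.

Let $\Lambda\ge1$ be a Lipschitz constant of the resulting maps $F_a$. By Lemma 13, choose soft maps $G_a$ within $E$ of $DF_a$, with $D$ such that $Dx_0$ is an integer vector. Put $\iota(q)=qDx_0$. By homogeneity and induction,

$$\|G_w(\iota(q))-qD^{n+1}x(w)\|\le nE(D\Lambda)^n .$$

For large $C$, this gives (7). ∎

### 4.3 Results

An arbitrary machine may amplify an early error until its answer is wrong. We prevent this by recomputing its state again and again from a stored copy of the input, at ever higher precision. This adapts the idea of global rebuilding from data structures (Hood & Melville, 1981; Overmars, 1983).

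**Lemma 15.** Every approximable language is tolerant.

*Proof.* Let $G_a$, $\iota$ and $C$ satisfy (7). Put $J=C^4$.

*The schedule.* We keep a live vector $x$, a scratch vector $y$, and a clock $q$ that is multiplied by $J$ at the end of each step. We also keep four stacks of input letters: Hist, New, Batch and Replay. Initially $q=2J$, $x=y=\iota(q)$, and the stacks are empty.

On reading $a$, push $a$ on Hist and on New, and set $x:=G_a(x)$. Then, seven times, apply the first applicable rule below.

1. If Batch is nonempty, move its top letter to Replay.
2. If Replay is nonempty, pop its top letter $a'$ and set $y:=G_{a'}(y)$.
3. If New is nonempty, set Batch := New and empty New.
4. Set $x:=y$, then $y:=\iota(q)$, and set New := Hist.

The input read so far is always the concatenation of four words: the letters applied to $y$ since its last initialization, Batch from the bottom up, Replay from the top down, and New from the bottom up. So whenever rule 4 is used, $y$ has processed the whole input in order.

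Suppose that $y$ is initialized in step $s$, where the first initialization is counted in step 1. We claim that rule 4 is next used no later than step $2s$. Each of rules 1–3 lowers $3|\text{New}|+2|\text{Batch}|+|\text{Replay}|$ by at least one. The first $2s$ letters contribute at most $6s$ to this quantity. But steps $s+1,\dots,2s$ contain $7s$ applications of rules. This proves the claim.

Rule 4 is used in step 1. At the end of step $n\ge1$, let $s'$ be the step of its latest use, and let $s$ be the step of the initialization that preceded this use. The claim gives $s'\le2s$ and $n<2s'$. Thus $x$ descends from an initialization in a step $s$ with

$$n+1\le4s.\tag{8}$$

*Soft implementation.* One step acts on $(x,y)$ by a soft map $T(x,y,q)$ from a finite list $\mathcal T$. By Lemma 3, there are PL maps $\Phi_a$ that update the vector $z\in\mathbb R^4$ of stack representations. There are also PL indicators $I_{a,T}(z)$, equal to 1 for the prescribed $T$ and to 0 for the others.

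For $u>0$, the functions $u\Phi_a(v/u)$ and $uI_{a,T}(v/u)$ agree with homogeneous PL functions of $(u,v)$. Lemma 13 gives soft functions $\hat\Phi_a$ and $\Gamma_{a,T}$ within $E$ of $D$ times these.

Let $K$ be a large multiple of $D$. None of the constants chosen so far depends on $K$. Our machine has the state $(x,y,q,u,v)$. It starts with $u=5K$ and $v=0$, and on $a$ it performs

$$q\mapsto Jq,\qquad u\mapsto Ku,\qquad v\mapsto(K/D)\,\hat\Phi_a(u,v),$$

$$(x,y)\mapsto\bigoplus_{T\in\mathcal T}\big(\Gamma_{a,T}(u,v)+T(x,y,q)\big)-\bigoplus_{T\in\mathcal T}\Gamma_{a,T}(u,v).\tag{9}$$

Formula (9) is applied to each coordinate. All these maps are soft. Consider any run with errors of size at most $\epsilon_t=2^{-K^t}$, as in (6). Summing geometric series gives $q_t\ge J^{t+1}$ and $u_t\ge4K^{t+1}$.

*The stacks are correct.* Put $z_t=v_t/u_t$. Suppose that $z_{t-1}$ represents the stacks with error at most $1/\beta$. Then $\|\Phi_{w_t}(z_{t-1})\|\le2$, and so

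$$\|z_t-\Phi_{w_t}(z_{t-1})\|\le\frac{KE+3}{u_t}\le EK^{-t}.$$

The stacks have height at most $t$ after step $t$. The representation error therefore never exceeds $\sum_{t\ge1}E(\beta/K)^t$. For large $K$ this is at most $1/\beta$, which closes the induction.

*The selection is accurate.* Each coordinate in (9) is the logarithm of a weighted mean of the numbers $2^{T(x,y,q)}$. It therefore lies between the least and the greatest candidate value. Since the maps $T$ are Lipschitz, all candidate values at step $t$ have modulus at most $C_1^t$, for some $C_1$ independent of $K$.

Let $T^*$ be the map prescribed at step $t$. For $T\ne T^*$,

$$\Gamma_{w_t,T}-\Gamma_{w_t,T^*}\le-Du_{t-1}+2E\le-4K^t+2E .$$

Since $\log(1+z)\le2z$ for $z\ge0$, the value of (9) differs from $T^*(x,y,q)$ by at most

$$2|\mathcal T|\,2^{-4K^t+2E+2C_1^t}.$$

For large $K$, this is at most $\epsilon_t$ for all $t\ge1$. So the pair $(x,y)$ follows the schedule with an error of at most $2\epsilon_t$ in step $t$.

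*The answer is correct.* Let $|w|=n\ge1$, and take $s$ as in (8). The vector $x_n$ arises from $\iota(q_{s-1})$ by applying $G_{w_1},\dots,G_{w_n}$ in order. Errors enter this computation only in steps $s,\dots,n$. If $\Lambda\ge1$ is a Lipschitz constant of the $G_a$, then

$$\|x_n-G_w(\iota(q_{s-1}))\|\le2n\Lambda^n\,2^{-K^{(n+1)/4}}.$$

For large $K$, the right side is at most $\frac12\,2^{-C^{n+1}}$ for all $n\ge1$. Moreover $q_{s-1}\ge J^s\ge C^{n+1}$ by (8). So (7) gives

$$\chi(w)x_{n,1}\ge\tfrac12\,2^{-C^{n+1}}\ge2^{-K^{n+1}}.$$

The empty word is covered by (7) directly. ∎

**Theorem 16.** Let $\sigma$ be smooth and not a polynomial. For a language $L$, the following are equivalent.

(i) $L$ is recognized by a rational SRN with activation $\sigma$ that is stable against static noise.

(ii) $L$ is accepted by a polynomial machine.

(iii) $L$ is recognized by a stable rational SRN with activation $\sigma$ and margin $m(n)\ge2^{-2^{O(n)}}$.

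In (iii), $\|W\|$ can be taken arbitrarily small. The language of every PL machine satisfies these conditions.

*Proof.* Clearly (iii) implies (i).

Assume (i). Approximate $\sigma^{(r)}$ on $[-r,r]$ by a polynomial and integrate $r$ times. This shows that $U_r$ contains a polynomial with rational coefficients. With that activation, the network is a polynomial machine for $L$. This proves (ii).

Lemmas 14, 15 and 12 give (iii) for the language of any polynomial machine or PL machine. ∎

**Corollary 17.** Every language accepted in real time by a deterministic multitape Turing machine satisfies the conditions of Theorem 16. The optimal margin of a stable tanh SRN is $2^{-\Theta(n)}$ for $L_{\rm agr}$ and $2^{-2^{\Theta(n)}}$ for $L_{\rm par}$.

*Proof.* A tape is a pair of stacks, and the control state can be kept on a further stack. By Lemma 3 with $\delta=0$, such a Turing machine is simulated by a PL machine. This applies in particular to $L_{\rm par}$. Now combine Theorem 16, Proposition 9 and Theorem 8. ∎

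### 4.4 Discussion of expressive power

The class in Theorem 16 does not depend on the activation function. It is also unchanged if we demand stability against time-varying noise, or if we require the tanh network to be a contraction.

The class does not contain every deterministic context-free language. Following Rosenberg (1967), consider the words

$$0^{i_1}1\cdots0^{i_p}1\,2^j\,0^{i_{p+1-j}},\qquad1\le j\le p,\quad i_1,\dots,i_p\ge1 .$$

They form a deterministic context-free language in which suffixes of length at most $2k$ distinguish $k^k$ prefixes. In a polynomial machine, these suffixes define $2^{O(k)}$ polynomials of degree $2^{O(k)}$ in a fixed number of variables. Such polynomials have only $2^{O(k)}$ sign patterns (Pollack & Roy, 1993). This is the type of counting argument used by Moore (1998). By Theorem 16, no stable rational SRN recognizes this language, whatever its margin.

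## 5. Conclusion

Under noise shared by all units, a sigmoidal SRN is much more than a finite automaton or a single-use counter. With rational weights, it has exactly the power of a polynomial machine. It cannot, however, keep a stack with the kind of uniform margin that Sakurai and Shinozawa postulated for counters. For tanh networks, centre embedding with agreement costs an exponentially small margin, and a simple parity computation on the stack costs a doubly exponentially small one.

Theorems 5 and 8 assume tolerance of a perturbation at one time step. We have not proved them for networks that tolerate only static noise, or that depend on the exact values of tanh. Whether such networks can do better remains open. Our results concern representation, and make no claim that the networks constructed here can be learned.
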